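# A (log n)² Dimension Threshold for Bayesian Semiparametric Regression with Gaussian Kernel Stick-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Pelenis (2012) models regression errors by mixtures of mean zero densities with either logit or kernel stick-breaking weights. He obtains consistency for the second model by making it imitate the first. We determine the cost of this imitation when the number $d$ of covariates grows. We assume that the covariates are uniform on a cube, that $d\log d=o(n)$, that the error law depends on a fixed number of covariates, and that the mixture components have uniformly bounded variance.

Imitating a two-component logit mixture with slope $b$ to a small fixed accuracy takes $\exp(|b|\sqrt{d/12})$ sticks, to first order in the exponent. Under Gamma, Beta and normal priors on the bandwidth, stick lengths and centres, the posterior at such a mixture becomes inconsistent at $d\sim12(\log n)^2/b^2$. No other prior on these parameters, independent of the components, postpones the failure. Under the same Gamma, Beta and normal priors, the regression coefficients are consistently estimated at every finite logit mixture if and only if $d=o((\log n)^2)$. The logit model itself is consistent at these mixtures throughout the range $d\log d=o(n)$.

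**Keywords:** Bayesian semiparametrics, kernel stick-breaking process, growing dimension, posterior inconsistency

**JEL Classification:** C11, C14

## 1 Introduction

A regression model that treats the errors as independent of the covariates can estimate the coefficients inconsistently, however flexible its error density is. Müller (2013) gives an example. Pelenis (2012, 2014) addresses the problem with mixtures of mean zero densities whose weights vary with the covariates. He offers a finite mixture with logit weights, and an infinite mixture with the kernel stick-breaking weights of Dunson and Park (2008). The support theorem for the infinite mixture is proved by repeating a short list of sticks many times, until the resulting weights resemble the logit weights. With a fixed number of covariates, the number of repetitions does not matter for consistency.

This paper asks how far those results extend when the number $d$ of covariates grows with the sample size $n$. We study a favorable case. The covariates are independent and uniform, and only a fixed number of them affect the error law. Least squares is then consistent when $d\log d=o(n)$, and so is the logit model at finite logit mixtures. With standard priors, the stick-breaking model is consistent at all such mixtures only when $d=o((\log n)^2)$. Beyond this range there are finite logit mixtures at which its posterior concentrates near a wrong coefficient.

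The reason is a trade-off between the height and the slope of a Gaussian kernel. At a typical covariate value, a kernel whose logarithm has slope $g$ in one coordinate has height at most about $\exp(-|g|\sqrt{d/3})$, whatever its centre and bandwidth. Many shallow sticks might still combine into a steep weight function, since stick-breaking is nonlinear. We limit what they can do by continuing the weights into the complex plane. For two-component logit mixtures, the resulting lower bound has the same constant as Pelenis's construction with a tuned bandwidth.

The closest earlier results are for fixed $d$. Norets and Pelenis (2014) prove weak and strong consistency for kernel stick-breaking mixtures, and Pati, Dunson and Tokdar (2013) treat probit stick-breaking. Norets and Pati (2017) obtain adaptive rates for normalized kernel weights, including with a fixed number of irrelevant covariates. Bariletto et al. (2026) study Bayesian softmax mixtures. For growing $d$, Shen and Ghosal (2016) give positive results for series priors, and Odin, Bachoc and Lagnoux (2024) do so for Gaussian process priors. Chandra, Canale and Dunson (2023) show that Bayesian clustering can degenerate when the dimension of the response grows and $n$ is fixed. We know of no earlier dimension threshold for kernel stick-breaking priors.

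Several ideas in the proofs are borrowed. The repetition of sticks is due to Pelenis. The testing argument is that of Schwartz (1965). Lower bounds from small prior mass go back to Barron's work; see Barron, Schervish and Wasserman (1999) and Castillo (2008). Analyticity limits approximation by Gaussian kernels in van der Vaart and van Zanten (2011). The weakness of radial kernels in high dimension is familiar from El Karoui (2010) and Donhauser, Wu and Yang (2021). Our test for the coefficients uses medians of means, as in Lugosi and Mendelson (2019).

Section 2 describes the two models, Section 3 states the results, and Section 4 gives examples. All proofs are in the Appendix.

## 2 Restricted Moment Model

The data $(Y_n,X_n)$ are $n$ independent copies of $(y,x)$, where
$$y=x'\theta_0+\epsilon,\qquad \mathbb E[\epsilon\mid x]=0 .$$
The following assumptions hold throughout.

1. $d=d_n\to\infty$ and $d\log d=o(n)$.
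2. $x$ is uniform on $[-1,1]^d$, and the coordinates of $\theta_0$ are bounded uniformly in $n$.
3. The error density $f_0(\epsilon|x)$ depends only on the first $r$ coordinates of $x$. Neither $r$ nor $f_0$ changes with $n$.

Write $x=(x_1,x_-)$, where $x_1$ is the first coordinate. For a conditional density or subdensity $f$, put
$$\langle g,f\rangle=\mathbb E\int g(\epsilon,x)f(\epsilon|x)\,d\epsilon,\qquad d_{KL}(f_0,f)=\langle\log(f_0/f),f_0\rangle .$$
A *weak neighborhood* of $f_0$ is a set $\mathcal U=\{f:|\langle g_i,f-f_0\rangle|<\delta,\ i\le m\}$, where the $g_i$ are fixed bounded Lipschitz functions of $(\epsilon,x_1,\dots,x_r)$. The posterior is *consistent* if
$$\Pi(\|\theta-\theta_0\|<\eta,\ f\in\mathcal U\mid Y_n,X_n)\to1$$
for every $\eta>0$ and every $\mathcal U$. All posterior limits are in probability under the true distribution $P_0$.

Both models use the prior $\theta\sim N(0,\tau^2I_d)$, independent of $f$. Both mix the mean zero densities
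$$f_2(\epsilon;\omega)=\varpi\,\phi(\epsilon;\mu,\sigma_1^2)+(1-\varpi)\,\phi\Big(\epsilon;-\frac{\varpi\mu}{1-\varpi},\sigma_2^2\Big),$$
where $\omega=(\varpi,\mu,\sigma_1,\sigma_2)\in(0,1)\times\mathbb R\times(0,\infty)^2$.

Fix $L<\infty$, and let $\Omega_L$ be the open set of $\omega$ for which this density has variance less than $L$. The *atoms* $\omega_j$ are i.i.d. from a fixed distribution $G_0$ on $\Omega_L$ that charges every nonempty open subset. They are independent of the weights. This enforces the variance bound in Theorem 3 of Pelenis (2012). Write $\bar f=\int f_2(\cdot;\omega)\,dG_0(\omega)$.

### 2.1 Finite Smoothly Mixing Regression

Let $\mathcal M$ be the class of finite logit mixtures
$$f_0(\epsilon|x)=\sum_{l=1}^k\alpha_l(x)f_2(\epsilon;\omega^0_l),\qquad \alpha_l(x)=\frac{\exp(\rho_l+\gamma_l'x)}{\sum_{m=1}^k\exp(\rho_m+\gamma_m'x)}, \tag{1}$$
with $\omega_l^0\in\Omega_L$ and with each $\gamma_l$ supported on the first $r$ coordinates. Here $k$ and $r$ are arbitrary. Given (1), define $R=\min_c\max_l\|\gamma_l-c\|$.

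A *two-component mixture with slope $b\ne0$* is the case $k=2$, $r=1$, with distinct component densities and $\alpha_1(x)=1/(1+e^{-\rho-bx_1})$. It has $R=|b|/2$.

### 2.2 Infinite Smoothly Mixing Regression

The stick-breaking model is
$$f(\epsilon|x)=\sum_{j\ge1}p_j(x)f_2(\epsilon;\omega_j),\qquad p_j=u_j\prod_{l<j}(1-u_l),\qquad u_j(x)=V_je^{-\varphi_j\|x-\Gamma_j\|^2}. \tag{2}$$
We write $f_K$ for the sum of the first $K$ terms.

A *stick prior* is any joint law of $(\varphi_j,V_j,\Gamma_j)_{j\geq1}$, with values in $[0,\infty)\times[0,1]\times\mathbb R^d$, under which $\sum_jp_j\equiv1$. It may depend on $n$.

The *standard prior* has a common Gamma distributed bandwidth parameter $\varphi_j=\varphi$, Beta distributed $V_j$, and $\Gamma_j\sim N(0,I_d)$. These variables are independent, and their hyperparameters are fixed.

## 3 Consistency Properties

We begin with the number of sticks. Let $K_d(\delta)$ be the least $K$ such that $d_{KL}(f_0,f_K)\le\delta$ for some choice of sticks and atoms.

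**Theorem 1.** *Let $f_0$ be a two-component mixture with slope $b$, and put $\ell_0=|b|/\sqrt{12}$.*

*(a) For every $\ell>\ell_0$ and $\delta>0$, $K_d(\delta)\le e^{\ell\sqrt d}$ for all large $d$. A common bandwidth suffices.*

*(b) For every $0<\ell<\ell_0$ there is $\delta>0$ such that $K_d(\delta)>e^{\ell\sqrt d}$ for all large $d$.*

Part (a) uses Pelenis's repeated list with $\varphi$ of order $d^{-1/2}$. Part (b) shows that no other arrangement improves the exponent, even with a separate bandwidth for each stick.

The lower bound depends on $f_0$ through a width of analyticity. Let $r=1$. For a bounded Lipschitz function $T$, put $m_T(x_1)=\int T(\epsilon)f_0(\epsilon|x_1)\,d\epsilon$. Let $w$ be the supremum of those $v>0$ for which every $m_T$ agrees almost everywhere on $[-1,1]$ with a function holomorphic on $\{|\operatorname{Im}z|<v\}$. Set $w=0$ if there is no such $v$, and define
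$$\ell_*=\frac{\pi}{\sqrt{12}\,w}\in[0,\infty].$$
For a two-component mixture, $m_T$ is an affine function of $\alpha_1$, and it is nonconstant for some $T$. The poles of $\alpha_1$ nearest the real axis have imaginary part $\pm\pi/|b|$. Hence
$$w=\pi/|b|,\qquad \ell_*=R/\sqrt3=\ell_0 .$$

Call $f_0$ *regular* if $r=1$, $f_0$ is bounded, and $\mathbb Ee^{c\epsilon^2}<\infty$ for some $c>0$. Members of $\mathcal M$ with $r=1$ are regular.

**Theorem 2.** *(a) Under the standard prior, for $f_0\in\mathcal M$, $\ell>R/\sqrt3$ and $\delta>0$,*
$$\Pi(d_{KL}(f_0,f)\le\delta)\ge\exp(-e^{\ell\sqrt d})\quad\text{for all large }d.$$

*(b) For regular $f_0$ and $0<\ell<\ell_*$, there is a weak neighborhood $\mathcal U$ of $f_0$ such that, under every stick prior,*
$$\Pi(\mathcal U)\le\exp(-e^{\ell\sqrt d})\quad\text{for all large }d.$$

Many sticks have to cooperate, and each carries an independently drawn atom. This makes the prior mass doubly exponentially small. The likelihood can overcome a factor of $e^{-o(n)}$ but not one of $e^{-n^{1+c}}$, which gives a threshold in the sample size.

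**Theorem 3.** *(a) Under the standard prior, the posterior is consistent at $f_0\in\mathcal M$ if $\liminf(\log n)/\sqrt d>R/\sqrt3$.*

*(b) If $f_0$ is regular and $\limsup(\log n)/\sqrt d<\ell_*$, there is a weak neighborhood $\mathcal U$ of $f_0$ such that $\Pi(\mathcal U\mid Y_n,X_n)\to0$ under every stick prior.*

*For a two-component mixture with slope $b$, the two bounds meet at $d\sim12(\log n)^2/b^2$.*

Part (b) concerns the error density, which is a nuisance parameter. The next result shows that the coefficients fail at the same order of $d$.

**Theorem 4.** *Under the standard prior, the marginal posterior of $\theta$ is consistent at every $f_0\in\mathcal M$ if and only if $d=o((\log n)^2)$. More precisely:*

*(a) If $d=o((\log n)^2)$, the posterior is consistent at every $f_0\in\mathcal M$. It is also consistent at every $f_0$ with bounded conditional variance and $\inf_{f\in\mathcal M}d_{KL}(f_0,f)=0$.*

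*(b) Suppose $\liminf d/(\log n)^2>0$. For every $0<|t|<\sqrt L$ and $\eta>0$ there is $f_0\in\mathcal M$ with $r=1$ such that*
$$\Pi(|\theta_1-\theta_{0,1}-t|<\eta\mid Y_n,X_n)\to1 .$$
*The same $f_0$ has this property under every stick prior satisfying*
$$\Pi\big(\inf_xu_1(x)\ge1/2\big)\ge e^{-o(n)}. \tag{3}$$

Condition (3) says that the prior does not effectively rule out a nearly flat first stick. The standard prior satisfies it.

Far above the threshold we can identify the limit. Let $\mathcal H(t)$ be the differential entropy of $\epsilon-tx_1$, and let $\mathcal T$ be its set of minimizers.

**Theorem 5.** *Use the standard prior, and let $d/(\log n)^2\to\infty$. Let $f_0\in\mathcal M$ have $r=1$. Let $\bar\mu$ and $\bar\sigma$ be the largest absolute mean and the largest standard deviation of its $2k$ normal components. If $L>(|t^*|+\bar\mu)^2+\bar\sigma^2$ for some $t^*\in\mathcal T$, then for every $\eta>0$,*
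$$\Pi\big(\operatorname{dist}(\theta_1-\theta_{0,1},\mathcal T)<\eta\mid Y_n,X_n\big)\to1 .$$

The set $\theta_{0,1}+\mathcal T$ consists of the pseudo-true values of the first coefficient when the errors are modeled as independent of the covariates, with an unrestricted density. In this regime the stick-breaking posterior therefore inherits the bias of the model it was designed to replace.

These failures come from the form of the weights, as the last result shows.

**Proposition 1.** *Use the logit model as the prior for $f$. Let the prior on $k$ be fixed and charge every positive integer, and let the $\rho_l$ and all $d$ coordinates of the $\gamma_l$ be i.i.d. $N(0,\tau^2)$. Then the posterior is consistent at every $f_0\in\mathcal M$ for all sequences with $d\log d=o(n)$.*

Our lower bounds concern the isotropic kernel in (2). They do not cover coordinate-specific bandwidths or variable selection. Theorem 3 also leaves the boundary case $(\log n)/\sqrt d\to\ell_0$ undecided.

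## 4 Examples

**Case (i): two variance regimes.** Let $\epsilon$ be $N(0,1)$ with probability $1/(1+e^{-bx_1})$ and $N(0,2)$ otherwise, and take $L>2$. Under the standard prior, the posterior is consistent if $d/(\log n)^2$ has a limit below $12/b^2$. It is inconsistent under every stick prior if the limit is above $12/b^2$.

**Case (ii): a kink in the variance.** Let $\epsilon|x\sim N(0,a^2(|x_1|+0.5)^2)$ with $a>0$. This is the second simulation design in Pelenis (2012), here with uniform covariates. For $T=\cos$,
$$m_T(x_1)=\exp\{-a^2(|x_1|+0.5)^2/2\},$$
which is not differentiable at zero. Thus $w=0$. By Theorem 3(b), no stick prior is consistent for the error density once $\liminf d/(\log n)^2>0$.

**Case (iii): two regression lines.** This is the example behind Theorem 4(b). Put $\varsigma^2=L-t^2$ and take $0<s<\varsigma$. Choose distinct points $c_1,\dots,c_k\in[-1,1]$ such that every point of $[-1,1]$ is within $s/2$ of one of them. Let
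$$f_0(\epsilon|x)=\sum_{l=1}^k\alpha_l(x)\Big[\tfrac12\phi(\epsilon;tc_l,s^2)+\tfrac12\phi(\epsilon;-tc_l,\varsigma^2)\Big],\qquad \alpha_l(x)\propto e^{-\beta(x_1-c_l)^2}. \tag{4}$$
Choose $\beta$ so large that
$$\mathbb E\sum_l\alpha_l(x)(x_1-c_l)^2\le s^2. \tag{5}$$
The weights are linear logit weights, and each bracket has mean zero and variance less than $L$. Hence $f_0\in\mathcal M$.

Half of the errors lie close to the line $tx_1$, and the other half are spread around $-tx_1$. A single atom fits the narrow half if the coefficient is wrong by $t$. Fitting it with the correct coefficient requires steep weights.

## 5 Appendix

Constants $c$ and $C$ do not depend on $n$ or $d$. We write $\Delta=\theta-\theta_0$ and $\tilde y=y-x'\theta_0$, and $\iota$ denotes the first unit vector. The law of one observation under $(\theta,f)$ is $P_{\theta,f}$. Let $\mathcal D$ be the prior mean of the likelihood ratio of the sample relative to the truth.

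### 5.1 Auxiliary Results

We use three elementary facts.

**(F1)** Suppose $P_0^n(\mathcal D\ge e^{-an})\to1$. Suppose also that there are events $E_n$ with $P_0^n(E_n)\to1$ and $\int_{\mathcal A}P^n_{\theta,f}(E_n)\,d\Pi\le e^{-a'n}$ for large $n$, where $a'>a$. Then $\Pi(\mathcal A\mid Y_n,X_n)\to0$. This is Markov's inequality applied to the posterior numerator on $E_n$.

**(F2)** If $\theta^*$ has uniformly bounded coordinates and $\delta'>0$, then
$$\Pi(\|\theta-\theta^*\|_1\le\delta')\ge e^{-Cd\log d}=e^{-o(n)}.$$
On this set, $|x'(\theta-\theta^*)|\le\delta'$ for all $x$.

**(F3)** For $\omega^0\in\Omega_L$ and $\delta>0$, there are a nonempty open set $O\subset\Omega_L$ and $\delta'>0$ such that
$$f_2(\epsilon+h;\omega)\ge e^{-\delta}f_2(\epsilon;\omega^0)\qquad\text{for all }\epsilon,\ \omega\in O,\ |h|\le\delta'.$$
To see this, inflate both scales of $\omega^0$ slightly and take a small ball around the result. Then use
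$$\frac{\phi(\epsilon;\mu',\sigma'^2)}{\phi(\epsilon;\mu,\sigma^2)}\ge\frac{\sigma}{\sigma'}\exp\Big\{-\frac{(\mu-\mu')^2}{2(\sigma'^2-\sigma^2)}\Big\},\qquad\sigma'>\sigma .$$

Now fix $\ell>0$ and put $N=e^{\ell\sqrt d}$. Consider any finite or infinite sequence of sticks, and write $\bar p_j=\mathbb Ep_j(x)$. Call stick $j$ *heavy at level $\ell$* if $\bar p_j\ge1/N$, and *light* otherwise. The set $J$ of heavy sticks has at most $N$ elements. Put
$$\lambda=1-\sum_{j\in J}\bar p_j,\qquad q_j=u_j\prod_{l\in J,\ l<j}(1-u_l)\quad(j\in J).$$
The $q_j$ are the weights obtained by deleting the light sticks. Therefore
$$p_j\le q_j,\qquad\sum_{J}q_j\le1,\qquad\mathbb E\sum_J(q_j-p_j)\le\lambda. \tag{6}$$
In particular, $\sum_Jq_jf_2(\cdot;\omega_j)$ is within $2\lambda$ of the full mixture in $L^1$.

**Lemma 1.** *There is a set $\mathcal G\subset[-1,1]^{d-1}$, depending on the sticks, such that the following hold for all large $d$. The required size of $d$ does not depend on the sticks.*

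*(i) $P(x_-\notin\mathcal G)\le Ne^{-d^{3/4}/8}=o(1)$, and $\varphi_j\le4\ell/\sqrt d$ for $j\in J$.*

*(ii) Given $A\geq1$, $v>0$ and $\vartheta$ with $\sqrt3\,\ell v<\vartheta<\pi/2$,*
$$\sum_J|q_j(z,x_-)|\le\frac4{\cos\vartheta}\qquad\text{for }x_-\in\mathcal G,\ |\operatorname{Re}z|\le A,\ |\operatorname{Im}z|\le v .$$

*(iii) $\sum_J|q_j(x_1,x_-)-q_j(x_1',x_-)|\le16\ell\,|x_1-x_1'|$ for $x_-\in\mathcal G$ and $x_1,x_1'\in[-1,1]$.*

*Proof.* (Lemma 1) Put $D=(d-1)/3-d^{7/8}$. For every $\Gamma\in\mathbb R^{d-1}$,
$$P(\|x_--\Gamma\|^2<D)\le e^{-d^{3/4}/8}. \tag{7}$$
Indeed, projecting $\Gamma$ onto the cube only decreases the distance. For $\Gamma$ in the cube, the squared distance is a sum of independent terms in $[0,4]$, each with mean at least $1/3$. Hoeffding's inequality gives (7).

Let $\mathcal G$ be the set on which $\|x_--\Gamma_{j,-}\|^2\ge D$ for all $j\in J$. A union bound gives the first claim in (i).

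For $j\in J$, let $a_j$ be the distance from $\Gamma_{j,1}$ to $[-1,1]$. By (7),
$$1/N\le\mathbb Eu_j\le e^{-d^{3/4}/8}+e^{-\varphi_j(D+a_j^2)}.$$
So $\varphi_j(D+a_j^2)\le\log(2N)$ for large $d$. It follows that
$$\varphi_j\le\frac{\log(2N)}{D}\le\frac{4\ell}{\sqrt d},\qquad 2\varphi_ja_j\le\frac{\log(2N)}{\sqrt D}=\sqrt3\,\ell+o(1). \tag{8}$$
This completes (i).

Each $u_j$ is an entire function of its first argument. For $z=z_1+iz_2$ in the rectangle and $x_-\in\mathcal G$, write
$$u_j(z,x_-)=\varrho_je^{i\psi_j},\qquad\psi_j=-2\varphi_jz_2(z_1-\Gamma_{j,1}).$$
Since $|z_1-\Gamma_{j,1}|\le a_j+A+1$, (8) gives $|\psi_j|\le\vartheta$ for large $d$. Also,
$$\varrho_j\le\exp\big\{-\varphi_j\big(D-v^2+(z_1-\Gamma_{j,1})^2\big)\big\}\le\exp\big\{-|\psi_j|\sqrt{D-v^2}/v\big\}.$$

We claim that $\varrho_j\le\frac32\cos\psi_j$. If $|\psi_j|\le\pi/4$, this follows from $\varrho_j\le1$. Otherwise the last display gives $\varrho_j\le\cos\vartheta\le\cos\psi_j$ for large $d$. Consequently,
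$$|1-u_j|^2=1-2\varrho_j\cos\psi_j+\varrho_j^2\le1-\tfrac12\varrho_j\cos\vartheta .$$
Thus $|1-u_j|\le1-c\varrho_j$ with $c=(\cos\vartheta)/4$. Telescoping gives
$$\sum_J|q_j|\le\sum_{j\in J}\varrho_j\prod_{l\in J,\ l<j}(1-c\varrho_l)\le1/c,$$
which is (ii).

For (iii), take $v=1/(2\ell)$, $\vartheta=\pi/3$ and $A=1+v$. Cauchy's formula on circles of radius $v$ gives $\sum_J|\partial q_j/\partial x_1|\le8/v=16\ell$. ∎

**Lemma 2.** *Let $g(\epsilon,x)\in[0,M]$ be a function that may depend on $\theta$ and the sticks, but not on the atoms. Conditionally on $\theta$ and the sticks,*
$$\Pi\Big(\Big|\sum_{j\notin J}\big\langle g,\ p_j\{f_2(\cdot;\omega_j)-\bar f\}\big\rangle\Big|>\delta\Big)\le2e^{-2\delta^2N/M^2}.$$

*Proof.* (Lemma 2) The terms are independent and centered. The $j$th term ranges over an interval of length at most $M\bar p_j$, and $\sum_{j\notin J}\bar p_j^2\le1/N$. Apply Hoeffding's inequality to the partial sums and pass to the limit. ∎

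**Lemma 3.** *Let $r=1$ and $0<\ell<\ell_*$. There are $c_0>0$ and a Lipschitz function $g(\epsilon,x_1)$ with $|g|\le1$ such that, for all large $d$, every finite or infinite sum $f$ of the form (2) satisfies*
$$\langle g,f_0-f\rangle\ge c_0-2\lambda .$$

*Proof.* (Lemma 3) Choose $v>w$ and $\vartheta$ with $\sqrt3\,\ell v<\vartheta<\pi/2$. There is a Lipschitz $T$ with $|T|\le1$ such that $m_T$ has no holomorphic extension to the strip of half-width $v$. By the identity theorem, it then has none to some rectangle
$$\mathcal R=\{|\operatorname{Re}z|<A,\ |\operatorname{Im}z|<v\},\qquad A>1 .$$

Let $\mathcal C$ consist of the restrictions to $[-1,1]$ of functions that are holomorphic on $\mathcal R$, real on the real axis, and bounded by $4/\cos\vartheta$. This set is convex. It is compact in $L^2$ by Montel's theorem, and it does not contain $m_T$. Hence there are $\chi\in L^2$ and $c_0>0$ with
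$$\mathbb E[\chi(x_1)\{m_T(x_1)-m(x_1)\}]\ge2c_0\qquad\text{for all }m\in\mathcal C .$$
Since $\mathcal C$ is bounded, after reducing $c_0$ we may take $\chi$ to be a polynomial with $|\chi|\le1$ on $[-1,1]$.

Put $g=T\chi$ and $T_j=\int Tf_2(\cdot;\omega_j)$. By Lemma 1(ii), the function
$$m(z)=\mathbb E\Big[1_{\mathcal G}(x_-)\sum_Jq_j(z,x_-)T_j\Big]$$
belongs to $\mathcal C$. By (6) and Lemma 1(i), $|\langle g,f\rangle-\mathbb E\chi m|\le2\lambda+o(1)$. Since $\langle g,f_0\rangle=\mathbb E\chi m_T$, the claim follows. ∎

**Lemma 4.** *Let $f_0\in\mathcal M$, $\ell>R/\sqrt3$ and $\delta>0$. There are $\delta'>0$ and $C$ such that the following holds for all large $d$. There are $K\le e^{\ell\sqrt d}$ and an event $\mathcal B$, of standard prior probability at least $\exp(-e^{\ell\sqrt d})$, on which*
$$\log\frac{f_0(\epsilon|x)}{f_K(\epsilon+h|x)}\le\delta+C\sqrt d\;1\{\|x\|^2>d/3+d^{3/4}\} \tag{9}$$
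*for all $\epsilon$, all $x$ and all $|h|\le\delta'$. The last term has expectation $o(1)$.*

*Proof.* (Lemma 4) The indicator has expectation at most $e^{-2\sqrt d}$ by Hoeffding's inequality, which proves the last assertion.

Choose $R'>R$ and $\ell'$ with $R'/\sqrt3<\ell'<\ell$. Without changing the $\alpha_l$, arrange that $\|\gamma_l\|\le R'$ and $\max_l\rho_l=0$. Define
$$\varphi^*=\frac{\sqrt3R'}{2\sqrt d},\qquad\Gamma_l^*=\frac{\gamma_l}{2\varphi^*},\qquad V_l^*=\frac12\exp\Big\{\rho_l-\frac{R'^2-\|\gamma_l\|^2}{4\varphi^*}\Big\}.$$
Then $\|\Gamma_l^*\|\le\sqrt d$ and $e^{-C\sqrt d}\le V_l^*\le1/2$. The stick with these parameters equals $\zeta(x)\alpha_l(x)$, where
$$\zeta(x)=\frac12\exp\Big\{-\varphi^*\|x\|^2-\frac{R'^2}{4\varphi^*}\Big\}\sum_me^{\rho_m+\gamma_m'x}.$$
The sum over $m$ lies between positive constants. Hence $e^{-C\sqrt d}\le\zeta=o(1)$ uniformly in $x$. When $\|x\|^2\le d/3+d^{3/4}$, we also have
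$$\zeta(x)\ge\exp\big\{-R'\sqrt{d/3}-Cd^{1/4}\big\}. \tag{10}$$

Repeat the list of types $1,\dots,k$ a total of $M=\lceil e^{\ell'\sqrt d}\rceil$ times, and put $K=kM$. Let $O_l$ be the set supplied by (F3) for $\omega_l^0$ and $\delta/2$. Let $\mathcal B$ be the event that $|\varphi-\varphi^*|\le d^{-2}$ and that each stick $j\le K$ of type $l$ satisfies
$$\|\Gamma_j-\Gamma_l^*\|\le1/d,\qquad(1-1/d)V_l^*\le V_j\le V_l^*,\qquad\omega_j\in O_l .$$
Each of these requirements has probability at least $e^{-Cd\log d}$. Thus $-\log\Pi(\mathcal B)\le CKd\log d\le e^{\ell\sqrt d}$ for large $d$.

On $\mathcal B$, a stick of type $l$ equals $(1+o(1))\zeta\alpha_l$, uniformly. The mass remaining at any point in the $i$th repetition is at least $e^{-(1+o(1))i\zeta}$. So the total weight of type $l$ is at least
$$(1-o(1))\,\alpha_l\,\zeta\sum_{i=1}^Me^{-(1+o(1))i\zeta}.$$
The first term alone is at least $e^{-C\sqrt d}\alpha_l$ for every $x$. Where (10) holds, $M\zeta\to\infty$ uniformly, and the whole expression is at least $(1-o(1))\alpha_l$. Combining these bounds with (F3) gives (9). ∎

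**Lemma 5.** *Suppose $f_0$ has bounded conditional variance, and the prior is carried by mean zero densities with conditional variance at most $L$. If $P_0^n(\mathcal D\ge e^{-\delta n})\to1$ for every $\delta>0$, then the posterior is consistent.*

*Proof.* (Lemma 5) Fix $\eta>0$. For a unit vector $a$, put $Z_a=(a'x)\tilde y$. We have $\mathbb E(a'x)^2=1/3$ and $\mathbb E(a'x)^4\le1/3$. Hence, under $P_{\theta,f}$, $Z_a$ has mean $a'\Delta/3$ and second moment at most $(\|\Delta\|^2+L)/3$. Under $P_0$ it has mean zero and bounded variance.

Take a $1/2$-net of the unit sphere with at most $5^d$ points. For each $\Delta$, some $a$ in the net has $a'\Delta\ge\|\Delta\|/2$. Split the sample into blocks of a large fixed size $m$. By Chebyshev's inequality, a block average of $Z_a$ exceeds $\eta/12$ with probability at most $1/4$ under $P_0$. If $\|\Delta\|\ge\eta$, it does so with probability at least $3/4$ under $P_{\theta,f}$, for the associated $a$.

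Let $E_n$ be the event that, for every $a$ in the net, at most half of the block averages exceed $\eta/12$. Then
$$P_0^n(E_n^c)\le5^de^{-\lfloor n/m\rfloor/8}\to0,\qquad\sup_{\|\Delta\|\ge\eta}P^n_{\theta,f}(E_n)\le e^{-\lfloor n/m\rfloor/8}.$$
By (F1), the posterior of $\theta$ is consistent.

Next let $g$ be one of the functions defining $\mathcal U$, and suppose $|\langle g,f-f_0\rangle|\ge\delta$. If $\|\Delta\|<\eta$, the $P_{\theta,f}$-mean of $g(\tilde y,x)$ is within $\eta\operatorname{Lip}(g)$ of $\langle g,f\rangle$. Take $\eta\operatorname{Lip}(g)\le\delta/2$. Consider the event that the sample mean of $g(\tilde y,x)$ is within $\delta/4$ of $\langle g,f_0\rangle$. Its probability tends to one under $P_0$. By Hoeffding's inequality, its probability is at most $2e^{-cn}$ under these alternatives. Apply (F1) again. ∎

### 5.2 Proofs

*Proof.* (Theorem 1) Part (a) follows by integrating (9) with $h=0$ at any point of $\mathcal B$.

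For (b), choose $\ell<\ell'<\ell_0=\ell_*$, and apply Lemma 3 at level $\ell'$. Suppose $K\le e^{\ell\sqrt d}$ and $d_{KL}(f_0,f_K)\le\delta$. By Jensen's inequality, $f_K$ has total mass at least $e^{-\delta}$. Therefore
$$\lambda\le\delta+Ke^{-\ell'\sqrt d}=\delta+o(1).$$
Assign the missing mass of $f_K$ to an extra point. Pinsker's inequality then gives $|\langle g,f_0-f_K\rangle|\le\sqrt{2\delta}$. Lemma 3 now requires $\sqrt{2\delta}\ge c_0-2\delta-o(1)$. This fails for small $\delta$ and large $d$. ∎

*Proof.* (Theorem 2) Part (a) follows from Lemma 4, because $f\ge f_K$.

For (b), work at a level $\ell'\in(\ell,\ell_*)$, and take $g$ and $c_0$ from Lemma 3. The set $\Omega_L$ contains points with arbitrarily large $\sigma_1$, obtained by making $\varpi$ small. Since $G_0$ has full support, $\int e^{c\epsilon^2}\bar f=\infty$ for every $c>0$. As $f_0$ is regular, the marginal law of $\epsilon$ dominates no positive multiple of $\bar f$. Hence there is a Lipschitz function $T_0:\mathbb R\to[0,1]$ with
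$$\bar T:=\int T_0\bar f>0,\qquad\langle T_0,f_0\rangle\le c_0\bar T/12 .$$
Define the weak neighborhood
$$\mathcal U=\big\{f:\ |\langle g,f-f_0\rangle|<c_0/2,\ \ |\langle T_0,f-f_0\rangle|<c_0\bar T/12\big\}.$$

If $f\in\mathcal U$, then $\lambda>c_0/4$ by Lemma 3, and $\langle T_0,f\rangle<c_0\bar T/6$. Given the sticks, the contribution of the light sticks to $\langle T_0,f\rangle$ has mean $\lambda\bar T>c_0\bar T/4$. So that contribution is below its mean by more than $c_0\bar T/12$. Lemma 2 gives
$$\Pi(\mathcal U)\le2\exp(-ce^{\ell'\sqrt d})\le\exp(-e^{\ell\sqrt d})$$
for large $d$. ∎

*Proof.* (Theorem 3) For (a), choose $\ell>R/\sqrt3$ with $e^{\ell\sqrt d}=o(n)$. Restrict the integral $\mathcal D$ to $\mathcal B\cap\{\|\Delta\|_1\le\delta'\}$. By Lemma 4 and (F2), this set has prior mass $e^{-o(n)}$. Summing (9) over the sample gives
$$\log\mathcal D\ge-\delta n-o_P(n).$$
Since $\delta$ is arbitrary, Lemma 5 applies.

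For (b), we first bound $\mathcal D$ under an arbitrary stick prior. Fix a compact $\Omega'\subset\Omega_L$ with $G_0(\Omega')>0$. For $\omega\in\Omega'$ and $\|\Delta\|_1\le1$,
$$f_2(y-x'\theta;\omega)\ge e^{-C(1+\epsilon^2)}.$$
Expand the likelihood as a sum over allocations of the observations to sticks. The allocation weights sum to one and are independent of the atoms. Each allocation uses at most $n$ atoms, and these all lie in $\Omega'$ with probability at least $G_0(\Omega')^n$. Since $f_0$ is bounded, (F2) and the law of large numbers give $P_0^n(\mathcal D\ge e^{-Cn})\to1$.

Now choose $\ell$ with $\limsup(\log n)/\sqrt d<\ell<\ell_*$. Then $e^{\ell\sqrt d}/n\to\infty$. Apply (F1) to the neighborhood in Theorem 2(b), with $E_n$ the whole sample space. ∎

*Proof.* (Theorem 4) The first statement in (a) follows from Theorem 3(a). For the second, choose $f_1\in\mathcal M$ with $d_{KL}(f_0,f_1)<\delta$, and apply Lemma 4 to $f_1$. The law of large numbers for $\log(f_0/f_1)$ gives $\log\mathcal D\ge-2\delta n-o_P(n)$. Lemma 5 applies again.

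We turn to (b). The standard prior satisfies (3): the event
$$\{V_1\ge3/4,\ \|\Gamma_1\|\le2\sqrt d,\ \varphi\le d^{-2}\}$$
has probability at least $d^{-C}$, and on it $u_1\ge\frac34e^{-9/d}$. Take $f_0$ from (4), with $s$ to be chosen.

*Denominator.* Let $f^*=\frac12\phi(\cdot;0,s^2)+\frac12\phi(\cdot;0,\varsigma^2)$. This equals $f_2(\cdot;\omega^*)$ for some $\omega^*\in\Omega_L$. By convexity of the Kullback–Leibler divergence and (5),
$$\mathbb E\log\frac{f_0(\epsilon|x)}{f^*(\epsilon-tx_1)}\le\mathbb E\sum_l\alpha_l\Big[\frac{t^2(c_l-x_1)^2}{4s^2}+\frac{t^2(c_l+x_1)^2}{4\varsigma^2}\Big]\le\frac{t^2}4+\frac{t^2}{\varsigma^2}=:C_t .$$
The constant $C_t$ does not depend on $s$.

Apply (3), (F2) at $\theta_0+t\iota$, and (F3) at $\omega^*$. They give a set of prior mass $e^{-o(n)}$ on which $f(y-x'\theta|x)\ge\frac14f^*(\epsilon-tx_1)$. Hence
$$P_0^n\big(\mathcal D\ge e^{-(C_t+2)n}\big)\to1. \tag{11}$$

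*Numerator.* Put $\xi=2s\sqrt{1+t^2}$ and $S=\{|\tilde y-tx_1|\le\xi\}$. Given that the error comes from one of the components of scale $s$, (5) shows that $\epsilon-tx_1$ has second moment at most $(1+t^2)s^2$. So $P_0(S)\ge\frac12\cdot\frac34$. Let $E_n$ be the event that at least $n/4$ observations lie in $S$. Then $P_0^n(E_n)\to1$.

Choose $\ell>\limsup(\log n)/\sqrt d$, so that $N/n\to\infty$. Suppose $|\Delta_1-t|\ge\eta$. Under $P_{\theta,f}$, the event $S$ says that the error lies in the interval $I(x)$ of length $2\xi$ centered at $(t-\Delta_1)x_1-x_-'\Delta_-$. For any probability measure $F$ on the line,
$$\int_{\mathbb R}F(I(x))\,dx_1=\frac{2\xi}{|t-\Delta_1|}\le\frac{2\xi}\eta. \tag{12}$$

To bound the contribution of the heavy sticks to $P_{\theta,f}(S)$, first replace $p_j$ by $q_j\ge p_j$. Split $[-1,1]$ into $m=\lceil\xi^{-1/2}\rceil$ equal intervals. For $x_-\in\mathcal G$, replace $q_j(x_1,x_-)$ by its value at the midpoint of the interval containing $x_1$. By Lemma 1(iii), this changes the contribution by at most $16\ell/m$. By (12) and $\sum_Jq_j\le1$, each interval then contributes at most $\xi/\eta$. The heavy sticks therefore contribute at most
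$$16\ell/m+m\xi/\eta+o(1).$$

Let $Q(\xi)=\sup_a\int_{a-\xi}^{a+\xi}\bar f$, which tends to zero with $\xi$. By Lemma 2, the light sticks contribute at most $Q(\xi)+\xi$, outside a set of prior probability $2e^{-2\xi^2N}$. Outside this set, for large $n$,
$$P_{\theta,f}(S)\le\kappa:=16\ell/m+m\xi/\eta+Q(\xi)+2\xi .$$

As $s\to0$, $\kappa\to0$. Fix $s$ so small that $2\kappa^{1/4}\le e^{-C_t-4}$. This choice does not depend on the stick prior. Then
$$\int_{\{|\Delta_1-t|\ge\eta\}}P^n_{\theta,f}(E_n)\,d\Pi\le2^n\kappa^{n/4}+2e^{-2\xi^2N}\le e^{-(C_t+3)n}$$
for large $n$. Together with (11) and (F1), this proves (b).

Finally, if $d/(\log n)^2$ does not tend to zero, apply (b) along a subsequence with $\eta=|t|/2$. This proves the equivalence. ∎

*Proof.* (Theorem 5) Let $\nu_t$ be the density of $\epsilon-tx_1$, and put
$$\Psi_t(z,x_1)=\log\frac{f_0(z+tx_1|x_1)}{\nu_t(z)},\qquad\mathcal I(t)=\mathbb E\Psi_t(\epsilon-tx_1,x_1).$$
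Then $\mathcal I(t)=\mathcal H(t)+\mathbb E\log f_0(\epsilon|x)$, and
$$\frac12\int_{-1}^1e^{\Psi_t(z,x_1)}\,dx_1=1\quad\text{for every }z. \tag{13}$$
For $t$ in a compact set, $|\Psi_t(\epsilon-tx_1,x_1)|\le C(1+\epsilon^2)$. So $\mathcal I$ is continuous. Conditioning on the mixture component and its normal noise leaves a uniform variable, and it shows that $\mathcal H(t)\to\infty$ as $|t|\to\infty$. In detail, these two variables are independent of $x_1$ up to a label with $2k$ values, so $\mathcal H(t)\ge\log(2|t|)-\log(2k)$. Hence $\mathcal T$ is nonempty and compact. Write $\mathcal I^*=\min\mathcal I$.

*Denominator.* The density $\nu_{t^*}$ is a mixture, over $x_1$ and the component label, of normal densities. Their means are at most $|t^*|+\bar\mu$ in absolute value. Partition $[-1,1]$ into short cells, and replace $x_1$ by its conditional mean given the cell and the label. This gives a finite normal mixture $\tilde\nu$ with mean zero. By convexity, its divergence from $\nu_{t^*}$ is less than any prescribed $\delta_1>0$ when the cells are short enough.

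By Lemma 1 of Pelenis (2012) and its proof, a finite normal mixture with mean zero is a finite mixture of densities $f_2$ formed from its own normal components. Thus $\tilde\nu=\sum_{j\le k'}a_jf_2(\cdot;\omega_j^*)$ with $a_j>0$. Each $\omega_j^*$ lies in $\Omega_L$ by the condition on $L$.

Require that $\varphi\le d^{-2}$. For $j\le k'$, require that $\|\Gamma_j\|\le2\sqrt d$ and that $V_j$ be close to $a_j/\sum_{l\ge j}a_l$. These requirements have probability at least $d^{-C}$. For large $d$ they give $p_j(x)\ge e^{-\delta_1}a_j$ for all $x$. Now (F2), (F3) and the law of large numbers give
$$P_0^n\big(\mathcal D\ge e^{-(\mathcal I^*+4\delta_1)n}\big)\to1\quad\text{for every }\delta_1>0. \tag{14}$$

*Large coefficients.* Choose $a$ with $P_0(|\tilde y|\le a)\ge3/4$. If $|\Delta_1|\ge\bar t$, Chebyshev's inequality and the uniform law of $x_1$ give
$$P_{\theta,f}(|\tilde y|\le a)\le L/\bar t+(a+\sqrt{\bar t})/\bar t .$$
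Consider the event that at least half of the observations satisfy $|\tilde y|\le a$. Its probability tends to one under $P_0$. For large $\bar t$, it is at most $e^{-(\mathcal I^*+1)n}$ under these alternatives. By (14) and (F1), $\Pi(|\Delta_1|\ge\bar t\mid Y_n,X_n)\to0$.

*Remaining coefficients.* Let $\mathcal K=\{t:|t|\le\bar t,\ \operatorname{dist}(t,\mathcal T)\ge\eta\}$. Choose $\delta>0$ with $\mathcal I\ge\mathcal I^*+4\delta$ on $\mathcal K$. For a large fixed $M$, the function $\tilde\Psi_t=\min(\Psi_t,\log M)$ satisfies
$$\mathbb E\tilde\Psi_t(\epsilon-tx_1,x_1)\ge\mathcal I^*+3\delta\quad\text{for all }t\in\mathcal K .$$
Let $E_n$ be the event that the sample mean of $\tilde\Psi_t(\tilde y-tx_1,x_1)$ is at least $\mathcal I^*+2\delta$ for all $t\in\mathcal K$. By the uniform law of large numbers, $P_0^n(E_n)\to1$.

For $\Delta_1\in\mathcal K$, put
$$g(\epsilon,x)=\exp\tilde\Psi_{\Delta_1}(\epsilon+x_-'\Delta_-,x_1)\in[0,M].$$
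Under $P_{\theta,f}$, $\tilde y-\Delta_1x_1$ equals the error plus $x_-'\Delta_-$. Markov's inequality therefore gives
$$P^n_{\theta,f}(E_n)\le e^{-(\mathcal I^*+2\delta)n}\langle g,f\rangle^n. \tag{15}$$
By (13), $\langle g,f^\circ\rangle\le1$ for every conditional subdensity $f^\circ$ that does not depend on $x_1$.

Fix $\ell>0$ with $608\,\ell M<\delta$. Since $d/(\log n)^2\to\infty$, we have $N/n\to\infty$. We claim that $\langle g,f\rangle\le1+\delta$ outside a set of prior probability $Ce^{-cN}$. If no stick is heavy at level $\ell$, the claim follows from Lemma 2 and $\langle g,\bar f\rangle\le1$.

If some stick is heavy, Lemma 1(i) gives $\varphi\le4\ell/\sqrt d$. Every stick with $V_j\ge1/2$ and $\|\Gamma_j\|\le2\sqrt d$ then has $u_j\ge N^{-36}/2$ everywhere. These two conditions hold independently across $j$, with probability at least some $c_1>0$. Outside a set of prior probability $e^{-cN}$, at least $c_1K/2$ of the first $K=\lceil N^{37}\rceil$ sticks satisfy them. The mass left after $K$ sticks is then at most $e^{-c_1N/4}$.

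At level $38\ell$ it follows that $\lambda\le e^{-c_1N/4}+K/N^{38}=o(1)$. Apply (6) and Lemma 1 at this level. They show that $f$ is within $16\cdot38\,\ell+o(1)$ in $L^1$ of
$$f^\circ=1_{\mathcal G}(x_-)\sum_Jq_j(0,x_-)f_2(\cdot;\omega_j),$$
which does not depend on $x_1$. This proves the claim.

By (15),
$$\int_{\{\Delta_1\in\mathcal K\}}P^n_{\theta,f}(E_n)\,d\Pi\le e^{-(\mathcal I^*+\delta)n}+Ce^{-cN}.$$
Apply (F1), using (14) with $4\delta_1<\delta$. ∎

*Proof.* (Proposition 1) Restrict the prior to the true value of $k$, and require that each vector $(\rho_l,\gamma_l)$ be within $\delta$ of its true value in the $\ell_1$ norm. This event has probability at least $e^{-Ckd\log d}=e^{-o(n)}$. On it, each weight is at least $e^{-2\delta}$ times its true value. With (F2) and (F3), this gives $\mathcal D\ge e^{-3\delta n-o(n)}$. Lemma 5 completes the proof. ∎
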